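# A Short Hardness Proof for Adversarial Link Prediction in Spatial Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a spatial network, nodes are feature vectors, and links are predicted between nodes that lie close together. An adversary may try to hide a set of target links by displacing at most $k$ nodes. Godziszewski, Vorobeychik, and Michalak proved that this problem is NP-hard for $\theta$-sensitive edge likelihood functions, using grid drawings of planar graphs and packings of disks. We give a direct reduction from Vertex Cover that takes a few lines and puts every node on one axis, so it applies in every dimension $D\ge1$. As in the original proof, the sensitivity radius is positive, and a link is hidden when its likelihood falls below $\theta$. The reduction uses the fact that the perturbation budget is part of the input. For $D\ge2$, a second short argument gives hardness for every fixed positive budget.

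## KEYWORDS

Link prediction; Spatial networks; NP-hardness; Vertex cover

## 1 INTRODUCTION

People with similar attributes tend to be connected [8]. An analyst can therefore predict an unobserved link by comparing the features of its two ends, and an adversary can obstruct the prediction by falsifying those features. Godziszewski, Vorobeychik, and Michalak [6] formalized the adversary's task as *Set Adversarial Link Prediction in Spatial Networks* (SALPSN). Their main result, Theorem 1, states that SALPSN is NP-hard for every $\theta$-sensitive edge likelihood function, already in the plane. Informally, such a function reaches the threshold $\theta$ exactly on the pairs within a certain radius.

Their proof, the only one we know of, starts from Vertex Cover on cubic planar graphs [9]. It draws the graph on a grid [12] and converts the drawing into a contact graph of equal disks, called a penny graph [1]. It then finds a safe displacement in each of five local configurations.

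None of these steps is needed. The target links are listed in the input, so the positions of the nodes do not have to encode the graph. If all nodes start in one small cluster, every target link needs one of its ends to move. Moving one end far away is also enough to hide the link. This is exactly Vertex Cover.

For $\theta$-sensitive functions of positive radius, with links hidden when their likelihood is below $\theta$, we obtain the following:

1. A proof that SALPSN is NP-hard in every dimension $D\ge1$ (Theorem 1). Its only external ingredient is the NP-hardness of Vertex Cover on general graphs.
2. From the same reduction, NP-hardness of approximating the least number of displaced nodes within a factor of $1.36$ (Corollary 2).
3. For $D\ge2$, a separate proof of hardness for every fixed positive perturbation budget, again without drawing a graph (Theorem 2).

## 2 RELATED WORK

The closest argument to ours is due to Zhou *et al.* [13, Theorem 3.3], who study edge-deletion attacks on neighborhood-based link predictors. They take the edges of a Vertex Cover instance as target links and give all their endpoints one common neighbor. Our proof of Theorem 1 is a spatial version of that reduction, in which leaving the cluster corresponds to deleting the edge to the common neighbor. The correspondence between displaced nodes and cover vertices is also the one used in [6].

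A related literature asks for *all* pairs of points to be separated. It includes the distant representatives of Fiala *et al.* [4] and the Disk Dispersal problem of Fomin *et al.* [5], who note that the moved disks must form a vertex cover of the intersection graph. Roy and Suppakitpaisarn [11] obtain hardness of a planar point-editing problem from Vertex Cover on unit disk graphs [2], a result that itself rests on grid drawings. In these problems the geometry determines the graph. SALPSN lets us choose the target pairs, so we need no hardness result for a geometric graph class.

For fixed budgets we use Poljak's double subdivision of edges [10], whose proof we include.

## 3 BACKGROUND

We use the model of [6]. A *spatial network* is a graph $G=(V_G,E_G)$, where $V_G$ is a finite subset of $\mathbb R^D$ and $E_G$ is the set of observed links. For a fixed $p\ge1$, put
$$z(x,y)=(|x_1-y_1|^p,\dots,|x_D-y_D|^p).$$
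An *edge likelihood function* $f:\mathbb R^D\to\mathbb R$ gives the pair $\{x,y\}$ the score $f(z(x,y))$. Throughout, $\|\cdot\|$ is a fixed $\ell_q$ norm with $1\le q\le\infty$, and $q$ may differ from $p$.

Let $\theta\in[0,1]$. The function $f$ is *$\theta$-sensitive with radius $\rho$* if, for all $w\in\mathbb R^D$,
$$f(w)\ge\theta\iff\|w\|\le\rho.$$
We treat $D$, $f$, and $\theta$ as fixed. Hardness for fixed $\theta$ implies hardness when $\theta$ belongs to the input.

## 4 ATTACK MODEL

Call a pair $\{x,y\}$ *hidden* if $f(z(x,y))<\theta$, and *exposed* otherwise.

**Problem 1 (SALPSN).** *The input consists of a spatial network $G$, a set $S\subseteq V_G$, a set $H$ of target pairs disjoint from $E_G$, a budget $\epsilon>0$, and a positive integer $k<|V_G|$. An attack chooses a displacement set $A\subseteq S$ and moves each $v\in A$ to a point $v'$ with $\|v'-v\|\le\epsilon$. It succeeds if every target pair is hidden afterwards. Decide whether some attack with $|A|\le k$ succeeds.*

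The proof in [6] takes $\rho=1$ and counts a pair as hidden when its distance exceeds $\rho$, which is the rule above. The problem statement there is printed with $f(z(x,y))\le\theta$ instead. We call this the *weak rule*, and Theorem 1 treats it too.

Two degenerate cases have to be excluded by any proof. If $\rho=0$, all pairs of distinct nodes are hidden from the outset. Under the weak rule, the same happens whenever $f$ never exceeds $\theta$, as for the $\theta$-sensitive function $f(w)=\theta-\max\{0,\|w\|-1\}$. In both cases every instance has the answer yes.

## 5 COMPLEXITY ANALYSIS

Vertex Cover asks whether a given graph $\Gamma$ on $\{1,\dots,n\}$ has a set of at most $k$ vertices that meets every edge. It is NP-hard [7], and we may assume $1\le k<n$.

**Theorem 1.** *For every $D\ge1$ and every $\theta$-sensitive $f:\mathbb R^D\to\mathbb R$ of positive radius, SALPSN is NP-hard. In particular, it is NP-hard for $D=2$. The same holds under the weak rule, provided that $f>\theta$ near the origin.*

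**Proof.** Identify the first coordinate axis with $\mathbb R$. For points $s,t$ on it, $\|z(s,t)\|=|s-t|^p$. Hence, under either rule, a sufficiently large integer constant $M$ has the following property:

$(\ast)$ *Two points of the axis form an exposed pair if they are at most $1/M$ apart, and a hidden pair if they are at least $M$ apart.*

Given an instance $(\Gamma,k)$ of Vertex Cover, place the nodes $v_i=i/(nM)$ on the axis, for $i=1,\dots,n$. Keep $k$, and set
$$E_G=\emptyset,\qquad S=V_G,\qquad H=\{\{v_i,v_j\}:ij\in E(\Gamma)\},\qquad \epsilon=(n+1)M.$$
This takes polynomial time.

Suppose that an attack succeeds. All nodes start in $[0,1/M]$, so by $(\ast)$ every target pair starts exposed. The attack must therefore move an end of each target pair. Thus $\{i:v_i\in A\}$ is a vertex cover of $\Gamma$ of size $|A|$.

Conversely, let $C$ be a vertex cover of $\Gamma$. For each $i\in C$, move $v_i$ to $(i+1)M$, a displacement of at most $\epsilon$. Each moved node is now at least $M$ away from every other node. Every target pair contains a moved node, so by $(\ast)$ this attack on $|C|$ nodes succeeds. $\square$

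This completes the proof of the main theorem. The rest of the section records consequences and a variant.

The proof uses nothing about $f$ except $(\ast)$, and any coordinate axis will do. This gives the hardness for convex likelihood functions announced in [6]. It also settles the weak rule for $\theta$-sensitive functions that do not increase with feature differences, as homophily suggests.

**Corollary 1.** *Under either rule, SALPSN is NP-hard in each of the following cases:*

*(a) $f(w)=\beta-\sum_i\alpha_iw_i$, where $\beta>\theta$ and $\alpha_1>0$;*

*(b) $f$ is $\theta$-sensitive, $f$ is non-increasing in each coordinate on $[0,\infty)^D$, and some pair of distinct points is exposed.*

**Proof.** In case (a), points $s,t$ of the first axis have score $\beta-\alpha_1|s-t|^p$, so $(\ast)$ holds.

In case (b), take an exposed pair $\{x,y\}$ and a coordinate $j$ with $x_j\ne y_j$. By monotonicity, pairs on the $j$-th axis at distance at most $|x_j-y_j|$ are exposed. By $\theta$-sensitivity, sufficiently distant pairs are hidden. So $(\ast)$ holds on that axis. $\square$

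The reduction also preserves approximation ratios. Theorem 2 of [6] gives a conditional lower bound on the running time of approximation schemes for SALPSN. Our reduction excludes polynomial-time schemes altogether, unless $\mathrm P=\mathrm{NP}$.

**Corollary 2.** *Under the assumptions of Theorem 1, it is NP-hard to approximate the minimum size of the displacement set of a successful attack within a factor of $1.36$.*

**Proof.** In the instance built for Theorem 1, these displacement sets correspond exactly to the vertex covers of $\Gamma$. Dinur and Safra [3] proved that it is NP-hard to approximate minimum vertex cover within any factor smaller than $10\sqrt5-21\approx1.3607$. $\square$

The budget in our reduction grows with $n$, as the definition of SALPSN permits. The instances constructed in [6] have a small constant budget. We now show that this extra property does not require penny graphs either: it suffices to replace the single cluster by three.

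**Lemma 1 (Poljak [10]).** *Vertex Cover is NP-hard on graphs supplied with a proper 3-coloring.*

**Proof.** Let $\Gamma$ have $m$ edges. Form $\Gamma'$ by replacing each edge $e=uv$ with a path $u,e',e'',v$. The original vertices, the vertices $e'$, and the vertices $e''$ form three independent sets. We claim that $\Gamma$ has a cover of size at most $k$ if and only if $\Gamma'$ has one of size at most $k+m$.

Given a cover of $\Gamma$, add for each $e=uv$ the vertex $e''$ if $u$ is in the cover, and $e'$ otherwise. The result covers $\Gamma'$.

Given a cover of $\Gamma'$, replace $e'$ by $u$ whenever it contains both $e'$ and $e''$. The result is a cover, no larger, that contains exactly one inner vertex of each path. The omitted inner vertex forces $u$ or $v$ into it. Discarding the $m$ inner vertices therefore leaves a cover of $\Gamma$. $\square$

**Theorem 2.** *Let $D\ge2$, and let $f$ be $\theta$-sensitive with radius $\rho>0$. With pairs hidden when their score is below $\theta$, SALPSN is NP-hard for every fixed $\epsilon>0$.*

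**Proof.** Let $N$ be the $\ell_{pq}$ norm, and let $r=\rho^{1/p}$. Since $\|z(x,y)\|=N(x-y)^p$, a pair is hidden exactly when $N(x-y)>r$. We put the three color classes near the corners of an equilateral triangle of side $r$, and push the cover outward.

Such a triangle exists. Fix $u$ with $N(u)=r$, and let $w$ travel from $u$ to $-u$ along the sphere $N(w)=r$. Then $N(u-w)$ goes from $0$ to $2r$, so it equals $r$ at some point. Translate the triangle $0,u,w$ so that its corners $a_1,a_2,a_3$ sum to zero.

Put $\delta_i=3ta_i$, with $t>0$ so small that $\|\delta_i\|\le\epsilon$ for all $i$. For $\{i,j,l\}=\{1,2,3\}$ we have
$$a_i+\delta_i-a_j=(1+2t)(a_i-a_j)+t(a_j-a_l),$$
$$(a_i+\delta_i)-(a_j+\delta_j)=(1+3t)(a_i-a_j).$$
The first vector has $N$-norm at least $(1+t)r$, by the triangle inequality. The second has $N$-norm $(1+3t)r$.

Now shrink the triangle by a factor $\lambda<1$ close to $1$, keeping the $\delta_i$ unchanged. By continuity, there are open balls $U_i$ around the points $\lambda a_i$ such that, for $i\ne j$, $x\in U_i$, and $y\in U_j$,
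$$N(x-y)<r,\qquad N(x+\delta_i-y)>r,\qquad N(x+\delta_i-y-\delta_j)>r.\tag{1}$$
Take them small enough that the six balls $U_i$ and $U_i+\delta_i$ are disjoint. In each $U_i$, fix a segment with distinct rational endpoints. None of these choices depends on the input.

Given a properly 3-colored graph and an integer $k$, space the vertices of color $i$ evenly along the $i$-th segment. Keep $k$, let $E_G=\emptyset$ and $S=V_G$, and let $H$ consist of the edges of the graph. This takes polynomial time.

By the first inequality in (1), all target pairs start exposed, so every successful attack moves a vertex cover. Conversely, given a vertex cover, move each of its nodes of color $i$ by $\delta_i$. Every target pair has one or both ends moved, so it is hidden by the second or third inequality in (1). $\square$

## 6 CONCLUSION

The NP-hardness of SALPSN comes from choosing which nodes to displace. For $\theta$-sensitive functions of positive radius, with links hidden below $\theta$, one cluster on a line suffices to prove it. When $D\ge2$, three clusters suffice for any fixed positive budget.

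Both reductions use the freedom to choose the target set. The proof in [6] also remarks that its instances tolerate additional target pairs. That remark is not part of the theorem's statement, and we have not reproved it.
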